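\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{question}[lemma]{Question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\cdiam}{cdiam}

\begin{document}

\begin{abstract}
The circuit diameter of a polyhedron depends on its realization and is at most its graph diameter. Stephen and Yusun showed that circuits save at least one step in every realization of the Klee-Walkup polyhedron. We ask how large a saving the face lattice alone can guarantee.

For each $d\ge4$ we construct $d$-polytopes with arbitrarily many facets whose graph diameter is linear in the number of facets, and whose circuit diameter is at most an absolute constant in every realization. For $d\ge5$ they can be taken simple. It follows that some simple non-Hirsch polytopes, of large dimension, satisfy the circuit Hirsch bound in every realization. We also give unbounded examples, in dimension 3 with constant 4, and non-Hirsch ones in dimension 4 with constant 16.
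\end{abstract}

\title{Circuit Diameter and Shortcuts Forced by the Face Lattice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

The \emph{graph diameter} of a polyhedron counts the edges needed to travel between two vertices, and it is determined by the face lattice. The \emph{circuit diameter} \cite{BFH} allows maximal steps in a larger set of directions. It can be much smaller, but a shortcut present in one realization may disappear when the facets are moved. One might therefore expect that a sufficiently unfavourable realization brings the circuit diameter back up to the order of the graph diameter. Stephen and Yusun \cite{SY} showed that equality cannot always be restored: the unbounded Klee-Walkup polyhedron has graph diameter 5, and all its realizations have circuit diameter at most 4. They point out that their argument depends on unboundedness.

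In this paper we show that the expectation fails as badly as it can in fixed dimension, even for bounded polytopes. There are 4-polytopes, and simple 5-polytopes, whose graph diameter grows linearly with the number of facets while the circuit diameter of every realization stays below an absolute constant (Theorem~\ref{thm:main}). We deduce a bounded counterpart, in large dimension, of the theorem of Stephen and Yusun (Corollary~\ref{cor:hirsch}). The unbounded case is much easier and is treated first (Theorem~\ref{thm:unb}).

\section{Circuit Walks and Realizations}

\subsection{Definitions and Conventions}

All polyhedra are pointed and are regarded as full-dimensional in their affine hulls.

\begin{definition}
Let $P=\{x\in\R^d: Ax\ge b\}$, with one inequality for each facet. A \emph{circuit} is a vector $g\ne0$ such that $Ag$ has inclusion-minimal support among the vectors $Ax$ with $x\ne0$. A \emph{circuit step} goes from $x\in P$ to $x+\alpha g$, where $g$ is a circuit and $\alpha>0$ is the largest number with $x+\alpha g\in P$. The \emph{circuit diameter} $\cdiam(P)$ is the least $k$ such that every vertex can be reached from every other in at most $k$ circuit steps.
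\end{definition}

Every edge direction is a circuit, and these are the only circuits we use. A walk by maximal steps in a face, parallel to edges of that face, is thus a circuit walk of the whole polyhedron.

A \emph{realization} of $P$ is a polyhedron with the same face lattice. We write $\diam(P)$ for the graph diameter and set
\[
\cdiam^*(P)=\max\{\cdiam(\tilde P):\tilde P\text{ is a realization of }P\}\le\diam(P).
\]

A $d$-polytope is the section $\{h=1\}$ of a pointed cone in $\R^{d+1}$, where the linear function $h$ is positive on the nonzero points of the cone. If $w\ge0$ defines a facet, the section $\{w=1\}$ is an unbounded polyhedron. We say that it arises by \emph{sending the facet to infinity}. Its faces correspond to the faces of the polytope not contained in that facet.

\subsection{Bounds That Hold in Every Realization}

A $d$-polyhedron with $f$ facets is \emph{non-Hirsch} if its graph diameter exceeds the \emph{Hirsch bound} $f-d$. The polyhedron $U_4$ of Klee and Walkup \cite{KW} is a simple unbounded example with $d=4$, $f=8$ and diameter 5. Bounded examples are due to Santos \cite{San}. Borgwardt, Finhold and Hemmecke \cite{BFH} proposed $f-d$ as a bound for the circuit diameter, and asked how these examples behave.

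In our notation, the theorem of \cite{SY} says that $\cdiam^*(U_4)\le4$. It was extended to all 4-polyhedra with 8 facets in \cite{BSY}. Black, Borgwardt and Brugger \cite{BBB} found short circuit walks between the apices of the spindles behind the bounded examples. Their results concern the published realizations and mild perturbations, and they leave arbitrary realizations open. Large gaps between the two diameters are known for particular realizations, such as matching polytopes \cite{KPS}. On the other hand, $\cdiam^*=\diam$ for bounded polygons \cite[Theorem 3]{BDF}. We know of no earlier example in which $\diam/\cdiam^*$ was shown to exceed $5/4$.

\begin{question}\label{q}
Is the graph diameter of a polytope bounded by a function of $\cdiam^*$ and the dimension?
\end{question}

Natura \cite{Nat} proved that circuit diameters are polynomially bounded in $f-d$. A polynomial bound in Question~\ref{q}, even for simple polytopes only, would therefore imply the polynomial Hirsch conjecture. In Section~\ref{sec:bounded} we show that there is no bound at all.

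\section{Unbounded Polyhedra}

Call a vertex of a $d$-polyhedron a \emph{leaf} if it lies on exactly $d$ edges, of which $d-1$ are unbounded. This property depends only on the face lattice. The next argument resembles the one for anti-blocking polytopes in \cite{BBB}.

\begin{lemma}\label{lem:leaf}
A leaf of a $d$-polyhedron $P$ can be reached from any point of $P$ in at most $d$ circuit steps.
\end{lemma}

\begin{proof}
Let $g_1,\dots,g_d$ be the edge directions at the leaf $v$, with $g_1$ along the bounded edge. Each point of $P$ is uniquely $v+\sum\lambda_ig_i$, and all $\lambda_i\ge0$. Set $\lambda_1,\dots,\lambda_d$ to zero, one at a time and in this order. The resulting points lie in $v+\operatorname{cone}(g_2,\dots,g_d)\subseteq P$. Each nontrivial move is maximal, since continuing it would make a coefficient negative.
\end{proof}

Leaves are easy to create. Let $F$ be a facet of a simple polytope. Truncating a vertex of $F$ produces exactly one new vertex outside $F$, and $d-1$ of its neighbours lie in $F$. When $F$ is sent to infinity, this vertex becomes a leaf. The only effect of the truncation on the graph of the unbounded polyhedron is to attach this pendant vertex.

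\begin{theorem}\label{thm:unb}
\begin{enumerate}[(a)]
\item For each $n\ge3$ there is a simple unbounded 3-polyhedron with $2n+1$ facets, graph diameter $\lfloor n/2\rfloor+2$, and $\cdiam^*\le4$.
\item For each $k\ge1$ there is a simple unbounded 4-polyhedron with Hirsch bound $11k-1$, graph diameter at least $12k-1$, and $\cdiam^*\le16$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Truncate all top vertices of a prism over an $n$-gon, and send the top facet to infinity. The graph is an $n$-cycle with a leaf attached to every vertex. By Lemma~\ref{lem:leaf}, any vertex is reached in at most $3+1$ steps.

(b) Cutting off the rays of $U_4$ by a ninth facet $F$ gives a simple polytope $Q_4$. In the notation of \cite{SY}, the vertices \texttt{V5678} and \texttt{V1234} are at distance 5 in $U_4$. Each lies on a ray, with direction $(0,0,0,1)$ and $(1,0,3,6)$ respectively in the coordinates used there. Let $a$ and $b$ be the vertices of $F$ on these rays, and let $c$ be a third vertex of $F$.

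We use the connected sum of two simple 4-polytopes at vertices, as is customary in diameter constructions \cite{HK,San}. It deletes the two vertices, merges their four facets in pairs, and joins the corresponding edges. The result is a simple polytope for any pairing of the facets. This is polar to gluing simplicial polytopes along a facet \cite[Section 3.2]{RG}.

Chain $2k$ copies of $Q_4$, joining $b$ in each copy to $a$ in the next and always pairing $F$ with $F$. Truncate $c$ in every second copy, and send the merged facet $F$ to infinity. The number of facets is $18k-4(2k-1)+k-1=11k+3$. The graph consists of $2k$ copies of the graph of $U_4$, a bridge from \texttt{V1234} in each copy to \texttt{V5678} in the next, and $k$ leaves. Its diameter is at least $10k+(2k-1)$. Every vertex is within $1+5+1+5=12$ edges of a leaf, so Lemma~\ref{lem:leaf} gives the bound 16.
\end{proof}

\section{Bounded Polytopes}\label{sec:bounded}

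Polytopes of dimension at least 2 have no leaves, so a different mechanism is needed for our main result.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ with the following property. For each $d\ge4$ there are $d$-polytopes $P$, with an arbitrarily large number $f$ of facets, such that
\[
\diam(P)\ge cf\qquad\text{and}\qquad\cdiam^*(P)\le C.
\]
For $d\ge5$ these polytopes can be taken simple.
\end{theorem}

Linear growth is the most that is possible in fixed dimension, by Larman's bound $\diam(P)\le2^{d-3}f$ \cite{Lar}.

As in \cite{SY,BBB}, the shortcuts will lie in 2-faces. A face lattice can constrain the shape of a 2-face \cite{RG,Dob}, and such constraints can spread through arbitrarily large polytopes of fixed dimension \cite{AZ}. However, it can do so only up to projective transformations, and these do not preserve circuit walks. We therefore begin by finding polygons all of whose projective images have small circuit diameter. We then force such polygons to appear close to every vertex of a polytope of large diameter. The forcing arguments are given in full and do not use the results just cited.

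\subsection{Polygons with Small Circuit Diameter}

The model for the next lemma is the polygon with vertices $(2^i,2^{-i})$.

\begin{lemma}\label{lem:polygon}
Let $R\ge1$ be an integer and $\lambda\ge2$. Let $G$ be a bounded polygon, and let $U$ arise from $G$ by sending an edge to infinity. Suppose that bounded edges $E_0,\dots,E_m$ of $U$ are marked, in this order along the boundary, and that in some affine coordinates on $U$:
\begin{enumerate}[(i)]
\item $E_i$ lies in the quadrant $x,y\ge0$ and is defined by the valid inequality $\ell_i:=x/u_i+y/v_i-1\ge0$, where $u_i,v_i>0$;
\item all ratios $u_{i+1}/u_i$ and $v_i/v_{i+1}$ lie in $[\lambda,\lambda^R]$;
\item $G$ has no more than $R$ consecutive unmarked edges.
\end{enumerate}
Then $\cdiam(G)$ is bounded in terms of $R$ alone.
\end{lemma}

\begin{proof}
In this proof ``bounded'' means bounded in terms of $R$. We identify points of $U$ with the corresponding points of $G$. Call two boundary points of $G$ \emph{near} if they are joined by a boundary arc meeting a bounded number of edges. From a boundary point, any near vertex can be reached in a bounded number of steps along the boundary.

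Choose distinct vertices $p_i\in E_i$. By (iii), every vertex is near some $p_i$, each $p_i$ is near $p_{i+1}$, and $p_m$ is near $p_0$. It suffices to find walks of bounded length from $p_0$ to each $p_k$ and back.

The function $h$ defining the section $G$ is affine and positive on $U$. The quotient $\phi_j=\ell_j/h$ extends to an affine function on $G$, whose level lines are parallel to the edge $E_j$ of $G$. If two boundary points $p,z$ satisfy $\phi_j(p)=\phi_j(z)$, then either they share an edge or $p\to z$ is a circuit step. In both cases,
\begin{equation}\label{eq:jump}
\text{any vertex near $z$ is reached from $p$ in a bounded number of steps.}
\end{equation}
Since $h$ is bounded below on the unbounded polygon $U$, it is first nonincreasing and then nondecreasing along the boundary. So for some $k^*$,
\[
h(p_0)\ge\dots\ge h(p_{k^*})\le\dots\le h(p_m).
\]

Put $K=\lambda^{R+2}$ and $r=4R+4$. We claim that $\ell_j(p_k)\ge1$ whenever $|j-k|\ge3$, and that
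\begin{equation}\label{eq:slack}
\begin{aligned}
\frac{u_k}{Ku_j}&\le\ell_j(p_k)\le\frac{u_k}{u_j}&&\text{if }k\ge j+3,\\
\frac{v_k}{Kv_j}&\le\ell_j(p_k)\le\frac{v_k}{v_j}&&\text{if }k\le j-3.
\end{aligned}
\end{equation}
Let $k\ge j+3$ and $p_k=(x,y)$. Then $x\le u_k$ and $y\le v_k\le v_j$, which gives the upper bound. From $\ell_{k-1}(p_k)\ge0$ and $y\le v_{k-1}/2$ we get $x\ge u_{k-1}/2$. As $u_{k-1}\ge4u_j$, this yields $\ell_j(p_k)\ge u_{k-1}/(4u_j)$, which gives both lower bounds. The other case is symmetric.

\smallskip
\emph{From $p_0$ to $p_k$, for $k\le k^*$.} We may assume $k>r+3$. Consider the indices $j\in[3,k-3]$ with $\phi_j(p_0)\le\phi_j(p_k)$. One of them is $j=3$, because $\ell_3(p_0)\le\lambda^{3R}\le\ell_3(p_k)$ and $h(p_0)\ge h(p_k)$. Let $j$ be the largest.

We find $i\in[k-r-2,k]$ with $\phi_j(p_i)\le\phi_j(p_0)$. If $j\ge k-r-2$, take $i=j$. Otherwise take $i=k-r\ge j+3$. Using the maximality of $j$, then \eqref{eq:slack}, and $\lambda^{2R-r}=K^{-2}$, we get
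\[
\frac{h(p_0)}{h(p_i)}\le\frac{h(p_0)}{h(p_k)}
<\frac{\ell_{j+1}(p_0)}{\ell_{j+1}(p_k)}
\le K\frac{v_0u_{j+1}}{v_{j+1}u_k}
\le\frac1K\,\frac{v_0u_j}{v_ju_i}
\le\frac{\ell_j(p_0)}{\ell_j(p_i)},
\]
as required. By continuity, some point $z$ on the arc from $p_i$ to $p_k$ has $\phi_j(z)=\phi_j(p_0)$. This point is near $p_k$, so \eqref{eq:jump} applies.

\smallskip
\emph{From $p_k$ to $p_0$, for $k\ge k^*$.} We may assume $0<k\le m-r-3$. First walk along the boundary to $p_i$, where $i=k+r$. In $U$, the segment $[p_k,p_{k+6}]$ meets $[p_0,p_{k+3}]$ in a point $q=\varepsilon p_0+(1-\varepsilon)p_{k+3}$. Then
\[
\varepsilon\,\ell_{k+3}(p_0)=\ell_{k+3}(q)\ge1
\qquad\text{and}\qquad
\varepsilon\,h(p_0)\le h(q)\le h(p_i).
\]
Since $v_{k+3}/v_i\ge\lambda^{r-3}\ge K$, it follows that
\[
\frac{h(p_0)}{h(p_i)}\le\ell_{k+3}(p_0)\le\frac{v_0}{v_{k+3}}\le\frac{v_0}{Kv_i}\le\frac{\ell_m(p_0)}{\ell_m(p_i)}.
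\]
Thus $0=\phi_m(p_m)\le\phi_m(p_i)\le\phi_m(p_0)$. On the arc of $G$ from $p_m$ to $p_0$ through the edge at infinity, some point $z$ has $\phi_m(z)=\phi_m(p_i)$. This point is near $p_0$, and \eqref{eq:jump} applies again.

\smallskip
The hypotheses are preserved by reversing the indices and exchanging $x$ with $y$. This gives bounded walks from $p_m$ to $p_k$ for $k\ge k^*$, and from $p_k$ to $p_m$ for $k\le k^*$. As $p_m$ is near $p_0$, the proof is complete.
\end{proof}

\subsection{A Family of 4-Polytopes}\label{sec:four}

From now on $n$ is large, and all implied constants are absolute. Put
\[
e_{-1}=(-9/2,-3/4),\qquad e_i=(2^i,-2^{-i})\quad(0\le i\le n).
\]
The directions $(-7,-1),e_{-1},e_0,\dots,e_n,(1,0)$ turn counterclockwise through a total angle less than $\pi$. Hence there is an unbounded polygon $U$ with bounded edge vectors $e_{-1},\dots,e_n$, a first ray in direction $(7,1)$, and a last ray in direction $(1,0)$. Its edge vectors satisfy the following $2n-1$ relations:
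\begin{align}
e_{i-1}+e_i+e_{i+1}&\parallel e_i&&(1\le i\le n-1),\label{eq:p1}\\
e_{i-1}+e_i+e_{i+1}+e_{i+2}&\parallel e_i+e_{i+1}&&(1\le i\le n-2),\label{eq:p2}\\
e_{-1}+e_0+e_1+e_2&\parallel e_0,\label{eq:p3}\\
e_{-1}+e_0+e_1+e_2+e_3&\parallel e_1.\label{eq:p4}
\end{align}
The first two families follow from $e_{i-1}+e_{i+1}=\frac52e_i$. The last two sums equal $\frac52e_0$ and $\frac{21}4e_1$.

\begin{lemma}\label{lem:rigid}
Let $G$ be a bounded polygon. Suppose that sending an edge to infinity gives a polygon whose bounded edge vectors, again denoted $e_{-1},\dots,e_n$, satisfy \eqref{eq:p1}--\eqref{eq:p4}. Then $\cdiam(G)=O(1)$.
\end{lemma}

\begin{proof}
By \eqref{eq:p1}, $e_{i-1}+e_{i+1}=\kappa_ie_i$ for $1\le i\le n-1$. The sum in \eqref{eq:p2} is then $\kappa_ie_i+\kappa_{i+1}e_{i+1}$, so all $\kappa_i$ have a common value $\kappa$. In the basis $e_0,e_1$, relations \eqref{eq:p3} and \eqref{eq:p4} give $e_{-1}=\kappa e_0-(1+\kappa)e_1$.

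Normalize $\det(e_0,e_1)=1$. The boundary of an unbounded polygon turns through at most $\pi$, so $d_i=\det(e_{-1},e_i)>0$ for all $i\ge0$. We compute
\[
d_1=\kappa,\quad d_2=\kappa^2-\kappa-1,\quad d_3=\kappa(\kappa+1)(\kappa-2),\quad d_4=\kappa d_3-d_2.
\]
Positivity of $d_1$ and $d_3$ gives $\kappa>2$. Positivity of $d_4$ then gives $\kappa^2(\kappa+1)(\kappa-2)>d_2>1$, which forces $\kappa>41/20$. So $\kappa=\mu+1/\mu$ with $\mu>5/4$.

Solving the recurrence gives $e_i=\mu^ig+\mu^{-i}g'$ for $i\ge0$, with $g,g'$ independent. In suitable affine coordinates, edge $i\ge0$ therefore joins $(\mu^i,\mu^{-i})$ to $(\mu^{i+1},\mu^{-i-1})$. Its line has intercepts $(1+\mu)\mu^i$ and $(1+\mu)\mu^{-i-1}$. Mark edges $0,4,8,\dots$ and apply Lemma~\ref{lem:polygon} with $\lambda=\mu^4>2$ and $R=7$.
\end{proof}

We now record each relation in a facet. Let $q_j=(j,j^2)$. Let $V$ be the unbounded polygon with vertices $q_0,\dots,q_{8n}$ whose two rays pass through $q_{-1}$ and $q_{8n+1}$. Number the relations $\tau=1,\dots,2n-1$. Relation $\tau$ says that an \emph{outer} chord of $U$, spanning at most five edges, is parallel to an \emph{inner} chord nested inside it. Define affine functions $\alpha_\tau,\beta_\tau$ on $\R^2$ by
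\[
\alpha_\tau=\begin{cases}0&\text{on the outer chord,}\\-1&\text{on the inner chord,}\end{cases}
\qquad\beta_\tau(q_j)=(j-4\tau)^2,
\]
and put
\[
P_n^\circ=\{(p,q)\in U\times V:\ \alpha_\tau(p)+\beta_\tau(q)\ge0\text{ for all }\tau\}.
\]

The minimum of $\alpha_\tau$ on $U$ is $-9/7$ for the relations \eqref{eq:p2} and $-1$ for the others. The minimum of $\beta_\tau$ on $V$ is 0. So the part of $U\times V$ where $\alpha_\tau+\beta_\tau\le0$ is contained in
\begin{equation}\label{eq:caps}
\{p\in U:\alpha_\tau(p)\le0\}\times\{q\in V:\beta_\tau(q)<4\}.
\end{equation}
The first factor is the convex hull of at most six consecutive vertices of $U$. The second lies in the convex hull of $q_{4\tau-2},\dots,q_{4\tau+2}$ and omits the first and last of these points. Thus the sets \eqref{eq:caps} are bounded and pairwise disjoint. Each inequality defines a bounded \emph{cut facet}, all facets of $U\times V$ survive, and all its rays remain intact. The 2-faces $U\times\{q_j\}$ with $j\equiv2\pmod4$ meet no cut facet, and we call them \emph{free rows}.

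The recession cone of $P_n^\circ$ is spanned by four independent vectors, two from $U$ and two from $V$. Hence $P_n^\circ$ arises from a 4-polytope $P_n$ by sending a tetrahedral facet $T$ to infinity. (Without the cuts, this is polar to a subdirect sum in the sense of McMullen \cite{McM}.) The polytope $P_n$ has $11n+6$ facets, and in it all free rows share an edge of $T$.

\begin{lemma}\label{lem:four}
We have $\diam(P_n)=\Omega(n)$ and $\cdiam^*(P_n)=O(1)$.
\end{lemma}

\begin{proof}
A bounded edge of $P_n^\circ$ lies in a bounded edge of $U\times V$ or in a cut facet. Either way it lies in a \emph{block}, meaning the product of the convex hulls of at most six consecutive vertices of $U$ and of $V$. Blocks that intersect have overlapping index ranges in both factors. Each ray starts at a vertex of $U\times V$ that has an extreme index in one factor. So an edge walk to $T$ from the middle of a central free row has length $\Omega(n)$.

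Next we check that every vertex is within $O(1)$ edges of a free row. This is clear for vertices of $T$. By \eqref{eq:caps}, a cut facet meets $O(1)$ other facets, so it has $O(1)$ vertices, and one of them is a vertex of $U\times V$. It remains to consider a surviving vertex $(p,q_j)$ of $U\times V$. Move $j$ away from the nearest multiple of 4 until $j\equiv2\pmod4$. This uses at most two edges. They survive, since the only relevant function $\beta_\tau$, if there is one, increases along them.

Now let $\tilde P$ be any realization of $P_n$. Send the facet $T$ to infinity, and use its four vertices as coordinate directions in $\R^4=\R^2\times\R^2$, those from $U$ first. A facet coming from an edge of $U$ contains both vertices of $T$ that come from $V$. Its inequality therefore involves only $p$. Likewise, a facet coming from an edge of $V$ involves only $q$.

It follows that each free row is $\tilde U\times\{\tilde q_j\}$, where $\tilde U$ is the polygon defined by the first group of inequalities. In particular, $\tilde U$ has its edges in the same order as $U$. A surviving vertex $(p,q_j)$ of $U\times V$ lies on two facets of each group. It is thus realized as $(\tilde p,\tilde q_j)$, where $\tilde p$ is the corresponding vertex of $\tilde U$ and $\tilde q_j$ depends only on $j$.

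Cut facet $\tau$ has an equation $\tilde\alpha(p)+\tilde\beta(q)=0$. Here $\tilde\alpha$ is not constant, because the facet is disjoint from $T$. The facet contains both ends of the outer chord over $\tilde q_{4\tau}$, and both ends of the inner chord over $\tilde q_{4\tau+1}$. So $\tilde\alpha$ is constant on each of these chords of $\tilde U$, and they are parallel.

By Lemma~\ref{lem:rigid}, each free row of the polytope $\tilde P$ has circuit diameter $O(1)$. Since the free rows share a vertex and every vertex is within $O(1)$ edges of one of them, $\cdiam(\tilde P)=O(1)$.
\end{proof}

\subsection{A Family of Simple 5-Polytopes}\label{sec:five}

The facets of a simple polytope can be perturbed freely, so its face lattice cannot impose parallelism. We impose three linear orders instead, and show that they force condition (ii) of Lemma~\ref{lem:polygon}.

Associate with $(s,t)\in\R^2$ the half-plane $2^{-s}x+2^ty\ge1$. Take three points with positive successive increments $(a,b)$ and $(a',b')$. Solving for the crossing point of the first and third boundary lines shows that it violates the middle inequality if and only if
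\begin{equation}\label{eq:cut}
(2^a-1)(2^{b'}-1)>(1-2^{-a'})(1-2^{-b}).
\end{equation}

Let $\delta=1/60$. Let $\Sigma\subset\delta\Z^2$ consist of the points
\[
A_k=(4k,4k),\qquad B_k=(4k+1,4k+3),\qquad C_k=(4k+\tfrac12,4k+\tfrac52),
\]
with $0\le k\le n$ for $A_k$ and $0\le k<n$ for $B_k,C_k$, together with the \emph{grid points}
\[
\{(s,t)\in\delta\Z^2:\ s<4n,\ t>0,\ 5\le t-s\le22\}.
\]
There are $O(1)$ points of $\Sigma$ in each unit range of $s$, and $\Theta(n)$ in total.

Intersect the corresponding half-planes with the nonnegative quadrant. The bounded edges of this polygon are $A_0,B_0,A_1,\dots,A_n$, and the other half-planes contain it in their interiors. Indeed, \eqref{eq:cut} holds for $A_k,B_k,A_{k+1}$, where it reads $1>49/64$. It holds for $B_k,A_{k+1},B_{k+1}$, where it reads $49>1/4$. It fails strictly for $A_k,C_k,B_k$, where the left side is below $0.18$ and the right side is above $0.24$. Finally, each grid point has $s<4k<t$ for some $0\le k\le n$, so its inequality is strictly weaker than that of $A_k$.

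Consider the cone in $\R^6$ given by $X,X',Y,Y',W,W'\ge0$ and
\begin{equation}\label{eq:cone}
2^{-s}X+2^{-t}X'+2^tY+2^sY'\ \ge\ W+2^{(t-s)/2}W'\qquad((s,t)\in\Sigma).
\end{equation}
We single out four 2-faces of its cross-section by keeping three variables and setting the others to zero. On them, \eqref{eq:cone} becomes
\[
\begin{array}{ll}
G:\ 2^{-s}X+2^tY\ge W,&\quad G_1:\ 2^{-s}X+2^sY'\ge W,\\[3pt]
G_2:\ 2^{-t}X'+2^tY\ge W,&\quad G_3:\ 2^{-(s+t)/2}X+2^{(s+t)/2}Y\ge W'.
\end{array}
\]
Setting the right-hand variable to 1 makes each face an unbounded polygon with one ray on each axis. We list its bounded edges starting from the vertical axis. The face $G$ is the polygon described above. In $G_1,G_2,G_3$, every line is tangent to the hyperbola $4xy=1$.

Move the points $(s,t)$ used in \eqref{eq:cone} very slightly, so that each of $s$, $t$ and $s+t$ takes distinct values. Then perturb all coefficients in \eqref{eq:cone} generically, by much smaller amounts. The cross-section is now a simple 5-polytope $S_n$ with six coordinate facets and a facet $F_\sigma$ for each $\sigma\in\Sigma$. The edge list of $G$ is unchanged. The edge lists of $G_1$, $G_2$ and $G_3$ contain all of $\Sigma$, sorted by $s$, $t$ and $s+t$ respectively. Here and below, $s$ and $t$ denote the original values in $\delta\Z$, and ties are broken in some way.

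\begin{lemma}\label{lem:local}
We have $\diam(S_n)=\Omega(n)$, and every vertex of $S_n$ is within $O(1)$ edges of $G$.
\end{lemma}

\begin{proof}
For a point of $S_n$, put $L(s)=2^{-s}(X+X')+2^s(Y+Y')$ and $Z=W+W'$. Since $0\le t-s\le22$ on $\Sigma$, there is an absolute constant $M$ such that for all $\sigma\in\Sigma$,
\begin{equation}\label{eq:local}
L(s(\sigma))\ge Z/M\ \text{ on }S_n,\qquad L(s(\sigma))\le MZ\ \text{ on }F_\sigma.
\end{equation}
In particular, $Z>0$ on $F_\sigma$.

Suppose that $F_\sigma$ meets $F_{\sigma'}$ and that $s(\sigma)+D\le4k\le s(\sigma')-D$, where $0\le k\le n$. At a common point, $Z/M\le L(4k)\le2^{1-D}MZ$, so $D=O(1)$. Hence intersecting facets have $|s(\sigma)-s(\sigma')|=O(1)$. Each $F_\sigma$ therefore meets $O(1)$ facets and has $O(1)$ vertices.

From a vertex of $F_\sigma$, walk within $F_\sigma$ to $G_1$, then along $G_1$ to the nearest facet $F_{A_k}$, and within that facet to $G$. This takes $O(1)$ edges. A vertex on no $F_\sigma$ has a single nonzero coordinate. It belongs to the tetrahedron $W=W'=0$, which shares an edge with $G$.

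For the lower bound, follow an edge walk from $F_{A_{\lfloor n/2\rfloor}}$ to this tetrahedron. Consider its first edge that lies in no $F_\sigma$. This edge lies in four coordinate facets, and its initial vertex lies in some $F_\sigma$. As $Z>0$ at that vertex, we have $X+X'=0$ or $Y+Y'=0$ there. Applying \eqref{eq:local} to $\sigma$ and to $A_0$ or $A_n$ gives $s(\sigma)\le O(1)$ or $s(\sigma)\ge4n-O(1)$. The preceding edges lie in a sequence of facets along which $s$ changes by $O(1)$ at a time, so there are $\Omega(n)$ of them.
\end{proof}

\begin{lemma}\label{lem:five}
In every realization of $S_n$, the face $G$ has circuit diameter $O(1)$. Consequently $\cdiam^*(S_n)=O(1)$.
\end{lemma}

\begin{proof}
Take the cone over any realization, and use linear functions defining the six coordinate facets as coordinates $X,\dots,W'$. They are independent, because five of them vanish at a simple vertex where the sixth is positive. Write the inequality of $F_\sigma$ as
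\[
\xi_\sigma X+\eta_\sigma Y+\cdots\ \ge\ \omega_\sigma W+\cdots.
\]

In its chart, each of $G_1,G_2,G_3$ is still a polygon in the quadrant with one ray on each axis. The lines of its bounded edges thus have positive intercepts. Along the edge list, the horizontal intercept strictly increases and the vertical one strictly decreases. Hence $\xi_\sigma,\eta_\sigma,\omega_\sigma>0$, and the ratios $\omega/\xi$, $\eta/\omega$ and $\eta/\xi$ increase along the lists of $G_1$, $G_2$ and $G_3$ respectively. Define
\[
\tilde s(\sigma)=\log_2(\omega_\sigma/\xi_\sigma),\qquad\tilde t(\sigma)=\log_2(\eta_\sigma/\omega_\sigma).
\]
Then $G$ is described in its quadrant by the inequalities $2^{-\tilde s}x+2^{\tilde t}y\ge1$. Moreover, \emph{every strict inequality between values of $s$, of $t$, or of $s+t$ on $\Sigma$ also holds for $\tilde s$, $\tilde t$, or $\tilde s+\tilde t$, respectively.}

\smallskip
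\emph{Comparing differences.} An \emph{$s$-gap} is a pair $\sigma,\sigma'\in\Sigma$ with $s(\sigma)<s(\sigma')$. It occupies the interval $[s(\sigma),s(\sigma')]$. Its \emph{old length} is $s(\sigma')-s(\sigma)$, and its \emph{new length} is $\tilde s(\sigma')-\tilde s(\sigma)>0$. Define $t$-gaps in the same way. Each multiple of $\delta$ in $[1,4n-1]$ occurs as a value of both $s$ and $t$. So gaps in this range can be placed and subdivided at any multiples of $\delta$, and both lengths are additive under subdivision.

Suppose that $s_1=s(\sigma_1)$, $t_2=t(\sigma_2)$, $s_3=s(\sigma_3)$ and $t_4=t(\sigma_4)$ lie in $[1,4n-1]$, that $t_2-s_1$ and $t_4-s_3$ lie in $[5,22]$, and that $s_1+t_2+5\delta\le s_3+t_4$. Then $\rho=(s_1+\delta,t_2+\delta)$ and $\rho'=(s_3-\delta,t_4-\delta)$ are grid points, and the three orders give
\[
\tilde s(\sigma_1)+\tilde t(\sigma_2)<\tilde s(\rho)+\tilde t(\rho)<\tilde s(\rho')+\tilde t(\rho')<\tilde s(\sigma_3)+\tilde t(\sigma_4).
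\]
Call an $s$-gap and a $t$-gap in $[1,4n-1]$ \emph{linked} if $5\le t-s\le22$ for all $s$ and $t$ in their respective intervals. Rearranging the last display gives the following rule. If the old lengths of two linked gaps differ by at least $5\delta$, then their new lengths are strictly ordered in the same way.

Fix $3\le k\le n-4$ and put $I=[4k,4k+4]$. In the sequence
\[
s\text{-gaps in }I,\quad t\text{-gaps in }I+9,\quad s\text{-gaps in }I-9,\quad t\text{-gaps in }I,
\]
gaps from consecutive classes are linked. Passing through at most two gaps of intermediate old length, we obtain:
\begin{itemize}
\item[$(*)$] If two gaps in $I$, of either kind, have old lengths differing by at least $15\delta=1/4$, then their new lengths are strictly ordered in the same way.
\end{itemize}

\emph{A lower bound.} The increments of $A_k,B_k,A_{k+1}$ have old lengths $(1,3)$ and $(3,1)$. Let their new lengths be $(a,b)$ and $(a',b')$, and put $\gamma=\max(a,b')$. Halving the gaps of old length 3 and using $(*)$ gives $b,a'>2\gamma$. Since $B_k$ defines an edge of $G$, inequality \eqref{eq:cut} holds, and so $2^\gamma-1>1-4^{-\gamma}$. Dividing by $2^\gamma-1$ gives $4^\gamma>2^\gamma+1>2$. Thus $b,a'>1$.

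\smallskip
\emph{An upper bound.} The inequality of $C_k$ is valid at the common vertex of the edges $A_k$ and $B_k$. So \eqref{eq:cut} fails for the new increments of $A_k,C_k,B_k$, and its left side is less than 1. The two gaps appearing on that side have old length $1/2$, and at least one of them has new length less than 1. By $(*)$, every gap in $I$ of old length $1/4$ has new length less than 1.

\smallskip
The two bounds show that for $3\le k\le n-4$,
\[
1<\tilde s(A_{k+1})-\tilde s(A_k)<16,\qquad1<\tilde t(A_{k+1})-\tilde t(A_k)<16.
\]
Mark the edges $A_3,\dots,A_{n-3}$ of $G$. At most 15 consecutive edges are unmarked, so Lemma~\ref{lem:polygon} applies with $\lambda=2$ and $R=16$. The final assertion follows from Lemma~\ref{lem:local}.
\end{proof}

\subsection{Higher Dimensions and Non-Hirsch Polytopes}

Graph diameters and Hirsch bounds are additive under products. A realization of $P\times Q$ need not be a product, but its faces of type $P\times\{\text{vertex}\}$ are realizations of $P$. If $P$ is $P_n$ or $S_n$, we can take one of our walks in such a face and then continue along edges. Thus, for an absolute constant $C_0$,
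\begin{equation}\label{eq:prod}
\cdiam^*(P\times Q)\le C_0+\diam(Q).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $d=4$ use Lemma~\ref{lem:four}. For $d=5$ use Lemmas~\ref{lem:local} and~\ref{lem:five}. For $d>5$ take the product of $S_n$ with a $(d-5)$-simplex, where $n\ge d$. It is simple and has $O(n)$ facets, and \eqref{eq:prod} applies.
\end{proof}

\begin{corollary}\label{cor:hirsch}
For every $k\ge1$ there is a simple polytope $Q$, of some dimension $d$ and with some number $f$ of facets, such that
\[
\cdiam^*(Q)\le f-d-k\qquad\text{and}\qquad\diam(Q)\ge f-d+k.
\]
\end{corollary}

\begin{proof}
By \cite{San} and the standard reduction to simple polytopes \cite{KW}, there is a simple polytope $N$ with Hirsch bound $H_N$ and diameter $H_N+e$, where $e\ge1$. Let $H$ be the Hirsch bound of $S_n$. Choose $n$ so large that $H\ge k+C_0$ and $\diam(S_n)\ge2k+C_0+e$. Put $m=\lfloor(H-k-C_0)/e\rfloor$ and $Q=S_n\times N^m$, so that $f-d=H+mH_N$. By \eqref{eq:prod},
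\[
\cdiam^*(Q)\le C_0+me+mH_N\le f-d-k.
\]
Since $me>H-k-C_0-e$, we also have
\[
\diam(Q)=\diam(S_n)+me+mH_N\ge f-d+k.\qedhere
\]
\end{proof}

The corollary does not decide the question of \cite{BBB} about arbitrary realizations of Santos' own spindles. We have not tried to optimize the constant $C$. Question~\ref{q} remains open for bounded 3-polytopes and for simple 4-polytopes, so we do not know whether the dimensions in Theorem~\ref{thm:main} can be lowered.

\end{document}
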